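# Nodal enforcement of state constraints on a polygonal subdomain: convergence orders and Diophantine approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semilinear elliptic optimal control problems in two dimensions with a pointwise state constraint on an interior polygon. In the finite element discretization the constraint is imposed only at mesh nodes, and the mesh need not resolve the polygon. Under a second order sufficient condition the controls converge with order 1/2, and this cannot be improved on general quasi-uniform meshes. For meshes that are uniform near the polygon we determine the order exactly, assuming that the state meets the bound on the boundary of the polygon transversally, in finitely many points and segments. If the multiplier has mass on the relative interior of an edge of irrational slope, the order is $3\omega/(6\omega-4)$, where $\omega$ is the largest irrationality exponent of the slopes of such edges. It equals 3/4 for almost every orientation of the grid, and it can take every value in $[1/2,3/4]$. If all such edges have rational slope, the error is $\mathcal O(h^{1-\varepsilon})$.

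**Keywords:** optimal control, finite elements, state constraints, unfitted meshes, lower error bounds, continued fractions

**AMS subject classification:** 49M25, 65N15, 65N30, 11J82

## 1 Introduction

This paper concerns the discretization of the problem

$$\text{Minimize } J(y,u):=\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\nu2\|u\|^2_{L^2(\Omega)} \tag{1.1a}$$

subject to the state equation

$$-\Delta y+d(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1b}$$

and the state constraint

$$y(x)\ge y_c\quad\text{for all }x\in K:=\bar\Omega_0, \tag{1.1c}$$

where $\Omega_0$ is a polygon in the interior of $\Omega\subset\mathbb R^2$. We call it $(\mathbb P)$.

For linear-quadratic problems and piecewise linear elements, Deckelnick and Hinze [6] and Meyer [10] proved control errors of order $h^{1-\varepsilon}$ in two dimensions. Casas, Mateos, and Vexler [5] obtained $h|\ln h|$ under additional regularity of the data. Analyses based on the equivalent fourth order variational inequality are surveyed by Brenner [1]. Neitzel, Pfefferer, and Rösch [11] proved the order $h^{1-\varepsilon}$ for the nonconvex problem $(\mathbb P)$, with the discrete constraint required at every point of $K$.

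In computations it is convenient to constrain nodal values only. One may take the nodes in $K$, or the vertices of all triangles meeting $\Omega_0$. Section 6.3 of [11] recommends an enlarged set of the second kind and states that the error estimate carries over. We ask what the order of these two methods actually is.

The answer depends on the arithmetic of the polygon. Call an edge of $K$ *loaded* if the Lagrange multiplier has positive mass on its relative interior. Assume a second order sufficient condition, transversal contact on $\partial K$ with finitely many components, and meshes that are uniform near $K$. For both methods we prove the following.

| Slopes of the loaded edges | $L^2$-error of the control |
|---|---|
| all rational | $\mathcal O(h^{1-\varepsilon})$ |
| largest irrationality exponent $\omega\in[2,\infty]$ | order exactly $3\omega/(6\omega-4)$ |
| rational or badly approximable, not all rational | between $ch^{3/4}$ and $Ch^{3/4}$ |

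Thus the statement in [11, Section 6.3] fails in two dimensions. The main theorem of [11] is not affected.

A heuristic explains the exponent 3/4. Along a typical edge, a piece of length $\ell$ has a constrained node at distance about $h^2/\ell$. The state behaves like a plate resting on these nodes, and it sags by about $\ell^3$ between them. The two quantities balance at $\ell=h^{1/2}$, where both equal $h^{3/2}$, and this is the size of the squared error. Good rational approximations of the slope create longer gaps between useful nodes.

The closest earlier result known to us is due to Still [13]. He showed for semi-infinite programs with finitely many variables that the available rate is halved if the grid does not contain suitable boundary points of the index set. Our Theorem 1 is a function space analogue. Lee, Strömqvist, and Yoo [9] used the distribution of lattice points near a hyperplane to homogenize a thin obstacle problem. Our upper bounds use a comparison state and a comparison multiplier, in the tradition of [7, 2], together with the localization used in [11]. To our knowledge, the exact orders and the lower bounds are new.

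## 2 Analysis of Problem $(\mathbb P)$

### 2.1 General setting

The following assumption holds throughout.

**Assumption 1.**

- $\Omega\subset\mathbb R^2$ is a bounded convex polygon. The set $\Omega_0$ is an open Lipschitz polygon, not necessarily convex, with $K=\bar\Omega_0\subset\Omega$.
- $\nu>0$, $y_c\in\mathbb R$, and $y_d\in L^\infty(\Omega)$.
- $d\in C^2(\mathbb R)$, $d'\ge0$, and $d''$ is locally Lipschitz continuous.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$. The number $\varepsilon>0$ is arbitrarily small. Constants $c,C>0$ may depend on $\varepsilon$ but not on $h$, and $a\asymp b$ means $cb\le a\le Cb$. We fix a compact neighborhood $K'\subset\Omega$ of $K$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $K'$.

Let $Y:=H^2(\Omega)\cap H^1_0(\Omega)$ with the $H^2$-norm. It embeds into $C^{0,1-\varepsilon}(\bar\Omega)$. The map $A(y):=-\Delta y+d(y)$ is a $C^2$-diffeomorphism from $Y$ onto $L^2(\Omega)$. Both $A$ and its inverse $G$ are Lipschitz continuous on bounded sets. We put $F(y):=J(y,A(y))$.

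### 2.2 Optimality conditions

Fix a local solution $\bar u$ of $(\mathbb P)$, its state $\bar y$, and the active set $\mathcal A:=\{x\in K:\bar y(x)=y_c\}$. By [4], see also [11, Theorem 4], there are a measure $\bar\mu\ge0$ supported in $\mathcal A$ and an adjoint state $\bar p\in W^{1,\sigma}_0(\Omega)$, for all $\sigma<2$, with

$$-\Delta\bar p+d'(\bar y)\bar p=\bar y-y_d-\bar\mu,\qquad \nu\bar u+\bar p=0. \tag{2.1}$$

Equivalently, $F'(\bar y)=\bar\mu$ in $Y^*$. Interior regularity and Sobolev embeddings give

$$\bar y\in W^{3,\sigma}_{\rm loc}\cap H^{3-\varepsilon}_{\rm loc}\cap C^{1,1-\varepsilon}_{\rm loc},\qquad \nu\Delta^2\bar y-\bar\mu\in L^4_{\rm loc}. \tag{2.2}$$

For the last statement, use $\Delta^2\bar y=-\Delta\bar u+d'(\bar y)\Delta\bar y+d''(\bar y)|\nabla\bar y|^2$ and (2.1).

The next condition is Assumption 4 of [11]. It is automatically satisfied if $d$ is affine.

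**Assumption 2.** There is $\alpha>0$ such that for all $z\in Y$ and $v:=-\Delta z+d'(\bar y)z$,

$$F''(\bar y)z^2=\int_\Omega \big(z^2+\nu v^2-d''(\bar y)\bar p\,z^2\big)\,dx\ge\alpha\|v\|^2 .$$

Since $\|v\|\asymp\|z\|_Y$ and $F''$ is continuous, Taylor's formula gives the following.

**Lemma 1.** *Under Assumption 2 there is $\rho>0$ such that $\|u-\bar u\|\le\rho$ and $y=G(u)$ imply*

$$F(y)-F(\bar y)-\langle y-\bar y,\bar\mu\rangle\asymp\|y-\bar y\|_Y^2\asymp\|u-\bar u\|^2 .$$

### 2.3 Contact on the boundary of the subdomain

The exact orders require a structural condition on $\partial K$. Nothing is assumed about contact inside $\Omega_0$.

**Assumption 3.** The set $\mathcal A\cap\partial K$ has finitely many connected components, and $\nabla\bar y\neq0$ on it.

**Lemma 2.** *Under Assumption 3, the set $\mathcal A\cap\Omega_0$ is compact and $\mathcal A$ contains no reentrant vertex of $K$. Each component $S$ of $\mathcal A\cap\partial K$ is of one of two types.*

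- *Type I: $S=\{a\}$ is a vertex, and $\bar y(x)-y_c\ge c|x-a|$ for $x\in K$ near $a$.*
- *Type II: $S$ is a point or a closed segment in an edge $E$, and on $S$ the gradient of $\bar y$ is a positive multiple of the inner normal of $E$.*

*Proof.* The continuous function $\nabla\bar y$ vanishes on $\mathcal A\cap\Omega_0$, so this set stays away from $\partial K$. At a point of $\mathcal A\cap\partial K$, the nonzero linear form $\nabla\bar y$ is nonnegative on the tangent cone of $K$. This excludes reentrant vertices and determines the direction of $\nabla\bar y$ in the interior of an edge.

At a convex vertex, the derivatives along the two edges are nonnegative and not both zero. If both are positive, we have type I. Otherwise the gradient is normal to one edge, and the other edge has no further active point nearby. □

Near a segment of type II, $\bar y$ solves a thin obstacle problem for the biharmonic operator, a problem studied by Schild [12]. We need only the following description of the multiplier.

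**Lemma 3.** *Let Assumption 3 hold and let $S$ be of type II. If $S$ is a point, then $\bar\mu(S)=0$. If $S$ is a segment, parametrized affinely by $\xi\in[-1,1]$, then*

$$\bar\mu|_S=\frac{\psi(\xi)}{\sqrt{1-\xi^2}}\,d\xi\qquad\text{with }0\le\psi\in C([-1,1]).$$

*Proof.* By Lemma 2, some neighborhood of $S$ contains no other active point. There, (2.2) gives

$$\bar y(x)=\frac1{8\pi\nu}\int_S|x-z|^2\ln|x-z|\,d\bar\mu(z)+\Phi(x),\qquad \Phi\in W^{4,4}_{\rm loc}\subset C^{3,1/2}_{\rm loc}.$$

If $S=\{a\}$, then $\Phi-y_c=\mathcal O(|x-a|^2)$ on $E$. A positive mass would make $\bar y-y_c$ negative on $E$ near $a$, which is impossible.

If $S$ is a segment, we differentiate the identity $\bar y=y_c$ twice along $S$ in the sense of distributions. This yields

$$\int\ln|\xi-\xi'|\,d\bar\mu(\xi')=g(\xi)\quad\text{a.e. in }(-1,1),\qquad g\in C^{1,1/2}([-1,1]).$$

Substitute $\xi=\cos\phi$, $\xi'=\cos\phi'$, and use the expansion

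$$\ln|\cos\phi-\cos\phi'|=-\ln2-\sum_{k\ge1}\frac2k\cos k\phi\,\cos k\phi',$$

which converges in $L^2(d\phi)$ uniformly in $\phi'$. With $m_k:=\int\cos k\phi'\,d\bar\mu$, we see that $2\sum m_k\sin k\phi$ is the Fourier series of the Hölder continuous function $\frac{d}{d\phi}g(\cos\phi)$. By Privalov's theorem [14, Chapter III], the conjugate series belongs to a continuous function. Hence $\bar\mu|_S$ has a continuous density with respect to $d\phi$, with Fourier series $\pi^{-1}(m_0+2\sum m_k\cos k\phi)$. □

In particular, every loaded edge contains a segment on which $\bar y=y_c$ and the density of $\bar\mu$ is bounded below.

## 3 The Discretized Problem $(\mathbb P_h)$

### 3.1 The discrete state equation and optimality system

The parameter $h$ runs through a decreasing null sequence $(h_j)$ with $h_{j+1}\ge ch_j$, and it is always assumed to be small. Let $\mathcal T_h$ be shape regular triangulations of $\Omega$ whose elements have diameter comparable to $h$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let $G_h(u)\in V_h$ be the Galerkin solution of (1.1b).

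We use the following estimates from [11, Theorems 7 and 8]. Uniformly for $u$ in bounded subsets of $L^2(\Omega)$,

$$\|G(u)-G_h(u)\|\le Ch^2,\qquad\|G(u)-G_h(u)\|_{L^\infty(\Omega)}\le Ch. \tag{3.1}$$

Uniformly for $u$ in sets that are bounded in $W^{1,\sigma}(\Omega)$ for every $\sigma<2$,

$$\|G(u)-G_h(u)\|_{L^\infty(K')}\le Ch^{2-\varepsilon}. \tag{3.2}$$

Let $N_h$ be a set of nodes whose Hausdorff distance from $K$ is at most $Ch$. The two main examples are

$$N_h^-:=\{\text{nodes in }K\},\qquad N_h^+:=\{\text{vertices of triangles meeting }\Omega_0\}.$$

The discrete problem reads

$$\text{Minimize } J(G_h(u),u)\text{ over }u\in L^2(\Omega)\text{ subject to }G_h(u)\ge y_c\text{ on }N_h. \tag{$\mathbb P_h$}$$

The derivative $G_h'(u)$ maps onto $V_h$. Hence a local solution $\bar u_h$, with state $\bar y_h$, has a multiplier $\bar\mu_h\ge0$ supported on $\{x\in N_h:\bar y_h(x)=y_c\}$. Moreover, $\bar u_h\in V_h$ and

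$$\langle\varphi_h,\bar\mu_h\rangle=(\bar y_h-y_d,\varphi_h)+\nu(\nabla\bar u_h,\nabla\varphi_h)+\nu(d'(\bar y_h)\bar u_h,\varphi_h)\quad\forall\varphi_h\in V_h. \tag{3.3}$$

The same system results if the controls are restricted to continuous piecewise linear functions. We write $e_h:=\|\bar u-\bar u_h\|$.

**Lemma 4.** *Let $\bar u_h$ be local solutions of $(\mathbb P_h)$ that are bounded in $L^2(\Omega)$. Then they are bounded in $W^{1,\sigma}(\Omega)$ for every $\sigma<2$, and*

$$\|\bar\mu-\bar\mu_h\|_{Y^*}\le C(e_h+h).$$

*Proof.* For $\varphi\in Y$, the Ritz projection satisfies $\|\varphi-R_h\varphi\|_{L^\infty(\Omega)}\le Ch\|\varphi\|_Y$. By (3.3),

$$\langle R_h\varphi,\bar\mu_h\rangle=(\bar y_h-y_d,R_h\varphi)+\nu(\bar u_h,-\Delta\varphi+d'(\bar y_h)R_h\varphi).$$

The choice $\varphi=\chi$ bounds the mass of $\bar\mu_h$. Subtracting the identity $\langle\varphi,\bar\mu\rangle=F'(\bar y)\varphi$ and using (3.1) then gives the estimate in $Y^*$.

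By (3.3), $\bar u_h$ is the Galerkin approximation of the solution $u^h$ of a Poisson problem whose right-hand side is a uniformly bounded measure. By [3], $\|u^h\|_{W^{1,\sigma}}\le C$ and $\|u^h-\bar u_h\|\le Ch$. An inverse estimate, applied to the difference between $\bar u_h$ and a quasi-interpolant of $u^h$, completes the proof. □

### 3.2 Auxiliary results for uniform meshes

We call the meshes *uniform near $K$* if, in a fixed neighborhood of $K$, each $\mathcal T_h$ is a translate of the grid $h\mathbb Z^2$ with all squares cut along parallel diagonals. Such meshes exist for every choice of Cartesian axes. Slopes refer to these axes, and a vertical edge counts as rational. For these meshes we always take $N_h=N_h^-$ or $N_h=N_h^+$.

For an edge $E$ on the line $x_2=\theta x_1+b$, we use the coordinates

$$s=x_1,\qquad t=\pm(x_2-\theta x_1-b),$$

with the sign chosen so that $t$ increases into $K$. For a vertical edge we first interchange the axes. There is a level $t_h$ with $|t_h|\le Ch$ and the following properties.

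- **(N1)** Near any compact subset of $E$ without reentrant vertices, $t\ge t_h$ on $N_h$.
- **(N2)** A node with $t_h<t\le t_h+3h$ belongs to $N_h$ if its $s$-coordinate lies in the range of $E$, at distance at least $Ch$ from the ends.
- **(N3)** If $\theta$ is rational, the line $t=t_h$ carries nodes with spacing $\mathcal O(h)$. They belong to $N_h$ under the same restriction on $s$.

For $N_h^-$ take $t_h=0$. For $N_h^+$, let $-t_h$ be the largest increase of $t$ from a node to a point of its patch, which is the same for all nodes. If $\theta$ is rational, raise $t_h$ to the first row of constrained nodes parallel to $E$.

Now let $\theta$ be irrational. By a *denominator* we mean the denominator of a convergent of its continued fraction. If $p/q$ is a convergent and $q'>q$ is the next denominator, then [8]

$$\frac1{2q'}<|q\theta-p|<\frac1{q'}. \tag{3.4}$$

**Lemma 5.** *Let $q<q'$ be consecutive denominators.*

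*(a) Every closed $s$-interval of length $hq$ contains the $s$-coordinate of a grid point with $0<t-t_h<3h/q$.*

*(b) Every $s$-interval of length $4hq'$ contains an interval $I$ of length $hq'/2$ such that all grid points with $s\in I$ satisfy $|t-t_h|\ge h/(4q)$.*

*Proof.* (a) The interval contains $q$ consecutive columns of the grid, numbered $j=0,\dots,q-1$. In column $j$, the values of $(t-t_h)/h$ form the set $\mathbb Z+\beta\mp j\theta$ for some $\beta$. The numbers $jp/q$ run through all multiples of $1/q$ modulo one, and $|j\theta-jp/q|<1/q$. Hence one of the values lies in $(0,3/q)$.

(b) At grid points, $qx_2-px_1$ is constant modulo $h$. Therefore

$$\frac{q(t-t_h)}h\in\mathbb Z+\beta'\mp\frac{(q\theta-p)s}{h}$$

for some $\beta'$. The right-hand side is periodic in $s$, with period $h/|q\theta-p|\in(hq',2hq')$. On one half of each period, its distance from $\mathbb Z$ is at least $1/4$. □

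## 4 Convergence Analysis

Assumption 2 holds throughout this section. Let $(\mathbb P_h^\rho)$ denote $(\mathbb P_h)$ with the additional constraint $\|u-\bar u\|\le\rho$.

### 4.1 A comparison estimate and convergence on general meshes

**Lemma 6.** *Let $\tilde y\in Y$ and $h^2\le\eta\le1$ satisfy $\tilde y\ge y_c-\eta$ on $N_h$. Suppose that $\hat u:=A(\tilde y+2\eta\chi)$ satisfies $\|\hat u-\bar u\|\le\rho$, and that*

$$|G(u)-G_h(u)|\le\eta\quad\text{on }N_h \tag{4.1}$$

*holds for $u=\hat u$. Then $(\mathbb P_h^\rho)$ has a global solution. If a global solution $\bar u_h$ also satisfies (4.1), then*

$$e_h^2\le C\Big(\|\tilde y-\bar y\|_Y^2+\|\tilde\mu-\bar\mu\|_{Y^*}^2+|\langle\tilde y-y_c,\tilde\mu\rangle|+\eta\Big)$$

*for every measure $\tilde\mu\ge0$ on $N_h$ with the same mass as $\bar\mu$.*

*Proof.* The control $\hat u$ is feasible for $(\mathbb P_h^\rho)$, so a solution exists by weak compactness. Put $\hat y:=G(\hat u)$ and $y^h:=G(\bar u_h)$. Optimality and (3.1) give $F(y^h)\le F(\hat y)+Ch^2$. Applying Lemma 1 to both states, we obtain

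$$c\|y^h-\bar y\|_Y^2\le C\|\hat y-\bar y\|_Y^2+\langle\hat y-y^h,\bar\mu\rangle+Ch^2.$$

We split

$$\langle\hat y-y^h,\bar\mu\rangle=\langle\hat y-y^h,\bar\mu-\tilde\mu\rangle+\langle\hat y-y_c,\tilde\mu\rangle+\langle y_c-y^h,\tilde\mu\rangle .$$

The last term is at most $\eta\,\bar\mu(K)$ by (4.1). Young's inequality for the first term gives the assertion. □

**Theorem 1.** *Let Assumption 2 hold, and let $N_h$ be any set of nodes at Hausdorff distance at most $Ch$ from $K$. Then $(\mathbb P_h^\rho)$ has global solutions. Each of them is a local solution of $(\mathbb P_h)$ and satisfies*

$$\|\bar u-\bar u_h\|\le Ch^{1/2}.$$

*Proof.* Take $\tilde y=\bar y$ and $\eta=Ch$. The hypotheses of Lemma 6 follow from (3.1) and the local Lipschitz continuity of $\bar y$. Define $\tilde\mu$ by moving the mass of $\bar\mu$ to nearest points of $N_h$. Then $\|\tilde\mu-\bar\mu\|_{Y^*}\le Ch^{1-\varepsilon}$ and $|\langle\bar y-y_c,\tilde\mu\rangle|\le Ch$. This proves the estimate, which also shows that the constraint $\|u-\bar u\|\le\rho$ is inactive. □

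### 4.2 Auxiliary results

For the rest of this section, Assumption 3 holds and the meshes are uniform near $K$. We construct better choices of $\tilde y$ and $\tilde\mu$.

**Lemma 7.** *There are functions $\tilde y=\tilde y_h\in Y$ such that $A(\tilde y)$ is bounded in $W^{1,\sigma}(\Omega)$ for every $\sigma<2$, and*

$$\|\tilde y-\bar y\|_Y\le Ch^{1-\varepsilon},\qquad \tilde y\ge y_c-Ch^{2-\varepsilon}\ \text{ on }N_h .$$

*They have the following further properties.*

- *Near $\mathcal A\cap\Omega_0$ we have $\tilde y=\bar y$.*
- *For each component $\{a\}$ of type I there is $a_h\in N_h$ with $|a_h-a|\le Ch$ and $\tilde y(a_h)=y_c$.*
- *Near each component of type II we have $\tilde y(s,t)=\bar y(s,t-t_h)$, in the coordinates of its edge.*

*Proof.* Choose small disjoint neighborhoods $U_S$ of the components, whose closures contain no other active points. Choose cutoff functions $\chi_S\in C_c^\infty(U_S)$ that equal one near $S$.

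For $S=\{a\}$ of type I, let $a_h$ minimize $\bar y$ over $N_h\cap U_S$. On this set, $\bar y(x)-y_c\ge c|x-a|-Ch$, and one of its nodes lies within $Ch$ of $a$. Hence $|a_h-a|\le Ch$ and $|\bar y(a_h)-y_c|\le Ch$. Define

$$\tilde y:=\bar y-\sum_{\text{type I}}\big(\bar y(a_h)-y_c\big)\chi_S+\sum_{\text{type II}}\chi_S\,\big(\bar y(s,t-t_h)-\bar y(s,t)\big).$$

The norm bounds follow from (2.2), and $|\tilde y-\bar y|\le Ch$ everywhere.

It remains to check the inequality on $N_h$. Away from $\mathcal A\cap\partial K$, the function $\bar y-y_c$ has a positive lower bound near $\partial K$ and on $K\cap\bar U_S$. So it suffices to consider nodes at which some $\chi_S$ equals one. For type I, the choice of $a_h$ gives $\tilde y\ge y_c$ there.

For type II, let $(s,t)$ be such a node and put $x':=(s,t-t_h)$. By (N1), $x'$ lies on the inner side of the line through $E$, and it lies within $Ch$ of $K$. If $x'\in K$, then $\bar y(x')\ge y_c$. Otherwise $x'$ is near a convex vertex $a\in S$. Let $v$ and $v'$ be the unit vectors from $a$ along $E$ and along the other edge. Then

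$$x'=a+\lambda v+\lambda'v',\qquad -Ch\le\lambda<0\le\lambda'.$$

We have $\partial_{v'}\bar y>0$ near $a$ and $\partial_v\bar y(a)=0$. By (2.2),

$$\bar y(x')\ge\bar y(a+\lambda v)\ge y_c-Ch^{2-\varepsilon}.\qquad\square$$

For $\tau\ge1$, we say that $\theta$ satisfies $(D_\tau)$ if $|q\theta-p|\ge cq^{-\tau}$ for all integers $p$ and $q\ge1$. We put

$$r(\tau):=\frac{3(\tau+1)}{2(3\tau+1)}\in\Big(\frac12,\frac34\Big].$$

**Lemma 8.** *Let $S$ be a segment of type II with slope $\theta$. There is a measure $\tilde\mu_S\ge0$ on $N_h$ with mass $\bar\mu(S)$ such that*

$$\|\tilde\mu_S-\bar\mu|_S\|_{Y^*}^2+|\langle\tilde y-y_c,\tilde\mu_S\rangle|\le
\begin{cases}Ch^{2r(\tau)}&\text{if }\theta\text{ satisfies }(D_\tau),\\ Ch^{2-\varepsilon}&\text{if }\theta\text{ is rational.}\end{cases}$$

*Proof.* Identify $S$ with its $s$-range, of length $2\Lambda$. Let $n\le h^{-2/3}$ be a large integer. Divide $S$ into $2n$ intervals by the points at distance $\Lambda(i/n)^{4/3}$, $0\le i\le n$, from either end. By Lemma 3, the $i$-th interval $I$ from the nearer end satisfies

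$$|I|\asymp n^{-4/3}i^{1/3}\ge ch^{8/9},\qquad\bar\mu(I)\le Cn^{-2/3}i^{-1/3}. \tag{4.2}$$

We choose a node $x_I=(s_I,t_I)\in N_h$ with $s_I$ in the middle third of $I$. For rational $\theta$, (N3) allows $t_I=t_h$. Under $(D_\tau)$, let $q$ be the largest denominator with $hq\le|I|/3$. Then (3.4) gives $cq^{-\tau}<1/q'<3h/|I|$. By Lemma 5(a) and (N2), we can arrange

$$0<t_I-t_h<3h/q\le Ch\,(h/|I|)^{1/\tau}. \tag{4.3}$$

For continuous $\varphi$, let $\Pi\varphi$ be the piecewise linear function of $s$ with value $\varphi(x_I)$ at $s_I$, extended by constants to the ends of $S$. Define $\langle\varphi,\tilde\mu_S\rangle:=\int_S\Pi\varphi\,d\bar\mu$. This is a nonnegative measure of the required mass. Its mass at $x_I$ is at most the $\bar\mu$-mass of $I$ and its two neighbors.

Let $\|\varphi\|_Y\le1$. Replacing the values $\varphi(x_I)$ by $\varphi(s_I,0)$ changes $\Pi\varphi$ by at most $Ch^{1-\varepsilon}$. After this replacement, the interpolation error between two consecutive points is at most $C|I|\,\|D^2\varphi\|_{L^2(B_I)}$, by scaling. Here $B_I$ is the open disc whose diameter joins the two points, and these discs are disjoint. By (4.2) and the Cauchy–Schwarz inequality, the total contribution to $\int_S|\Pi\varphi-\varphi|\,d\bar\mu$ is at most

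$$C\Big(\sum_{i=1}^n\big(n^{-2/3}i^{-1/3}\big)^2\big(n^{-4/3}i^{1/3}\big)^2\Big)^{1/2}=Cn^{-3/2}.$$

Since $Y\subset C^{0,3/4}(\bar\Omega)$, the two end pieces contribute at most $Cn^{-2/3}(n^{-4/3})^{3/4}\le Cn^{-3/2}$. Thus

$$\|\tilde\mu_S-\bar\mu|_S\|_{Y^*}\le C(n^{-3/2}+h^{1-\varepsilon}).$$

Next, $\bar y(s_I,0)=y_c$ implies $|\tilde y(x_I)-y_c|\le C(t_I-t_h)$. In the rational case this vanishes, and we take $n=\lfloor h^{-2/3}\rfloor$. Under $(D_\tau)$, estimates (4.2) and (4.3) give

$$|\langle\tilde y-y_c,\tilde\mu_S\rangle|\le Ch^{1+\frac1\tau}n^{-\frac23+\frac4{3\tau}}\sum_{i=1}^n i^{-\frac13-\frac1{3\tau}}\le Ch^{1+\frac1\tau}n^{\frac1\tau}.$$

For $n=\lfloor h^{-(\tau+1)/(3\tau+1)}\rfloor$, both this bound and $n^{-3}$ are of size $h^{2r(\tau)}$. □

### 4.3 Error estimate on uniform meshes

**Theorem 2.** *Let Assumptions 2 and 3 hold, let the meshes be uniform near $K$, and let $N_h=N_h^\pm$. Let $\bar u_h$ be the solutions from Theorem 1.*

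*(a) If every loaded edge has rational slope, then $e_h\le Ch^{1-\varepsilon}$.*

*(b) If the slope of every loaded edge is rational or satisfies $(D_\tau)$, then $e_h\le Ch^{r(\tau)}$.*

*Proof.* We apply Lemma 6 with $\tilde y$ from Lemma 7 and $\eta=Ch^{2-\varepsilon}$. Condition (4.1) follows from (3.2) and Lemmas 4 and 7. We assemble $\tilde\mu$ from three kinds of pieces.

For the interior part of $\bar\mu$, take the measure $\varphi\mapsto\int_{\Omega_0}I_h\varphi\,d\bar\mu$, where $I_h$ is nodal interpolation. It is supported on $N_h$ because $\mathcal A\cap\Omega_0$ is compact. Its error in $Y^*$ is $\mathcal O(h)$, and its pairing with $\tilde y-y_c$ is $\mathcal O(h^{2-\varepsilon})$ by (2.2).

For a vertex of type I, move the mass from $a$ to $a_h$. The error in $Y^*$ is $\mathcal O(h^{1-\varepsilon})$, and the pairing vanishes.

By Lemma 3, the remaining mass lies on segments in loaded edges. There we use Lemma 8. □

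## 5 Lower Bounds and the Exact Order

The lower bounds do not use Assumption 2. They hold for every sequence of local solutions of $(\mathbb P_h)$ that converges to $\bar u$.

The argument is a dichotomy in each gap found in Lemma 5(b). Either the discrete state bends to reach a node in the gap, or the discrete multiplier vanishes there.

**Lemma 9.** *Let Assumption 3 hold, let $E$ be a loaded edge, and let $\bar u_h$ be local solutions of $(\mathbb P_h)$ with $e_h\to0$. Let the meshes be uniform near $K$, with $N_h=N_h^\pm$. The axes may depend on $h$, provided that the slope $\theta$ of $E$ remains irrational and bounded.*

*There is $c>0$ with the following property. Let $q<q'\le Q$ be denominators, with $q,q'$ consecutive, such that*

$$Q\ge48q,\qquad q\le h^{-2/3},\qquad hQ\le c .$$

*Then, with $\delta:=h/q$, $\ell:=hq'$, and $L:=hQ$,*

$$e_h+h^{7/8}\ge c\,\min\{\delta L^{-3/2},\ \ell^2L^{-1/2}\}. \tag{5.1}$$

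*Proof.* By Lemma 3, there is a closed segment $\Sigma$ in the relative interior of $E$ on which $\bar y=y_c$ and the density of $\bar\mu$ is bounded below. By Lemma 4, the states $y^h:=G(\bar u_h)$ are bounded in $W^{3,\sigma}_{\rm loc}$. They therefore converge to $\bar y$ in $C^1_{\rm loc}$. After shrinking $\Sigma$, we find a fixed convex neighborhood $U$ of $\Sigma$ and a number $\gamma\ge c$ with

$$\gamma\le\partial_ty^h\le2\gamma,\qquad|y^h-\bar y_h|\le Ch^{7/4}\le\gamma\delta/32\qquad\text{in }U. \tag{5.2}$$

Here we used (3.2) and $\delta\ge h^{5/3}$. Put $w(s,t):=y^h(s,t)-\bar y(s,t-t_h)$. By (2.2),

$$\|w\|_{H^2(U)}\le C(e_h+h^{7/8}), \tag{5.3}$$

and $w(s,t_h)=y^h(s,t_h)-y_c$ for $s$ in the range of $\Sigma$.

This range contains $M\ge c/L$ disjoint intervals $W$ of length $8L$. Fix one of them. Apply Lemma 5(a) with the denominator $Q$ to the two outer quarters of $W$. With (N2), this gives nodes $(s_\pm,t_\pm)\in N_h$ with $0<t_\pm-t_h<3h/Q\le\delta/16$. Discrete feasibility and (5.2) imply

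$$w(s_\pm,t_h)\ge-\frac{\gamma\delta}{32}-\frac{\gamma\delta}8=-\frac{5\gamma\delta}{32}. \tag{5.4}$$

In the middle half of $W$, Lemma 5(b) provides an interval $I$ of length $\ell/2$. Consider the box $B:=I\times(-\ell,\ell)$.

*Case 1: $\bar\mu_h(B)>0$.* Then $B$ contains a node $(s,t)\in N_h$ at which $\bar y_h=y_c$. By (N1) and the choice of $I$, we have $t-t_h\ge\delta/4$. Hence (5.2) gives

$$w(s,t_h)\le\frac{\gamma\delta}{32}-\frac{\gamma\delta}4=-\frac{7\gamma\delta}{32}.$$

Since $s_-<s<s_+$, comparison with (5.4) shows that $w(\cdot,t_h)$ has uniform distance at least $\gamma\delta/32$ from all affine functions on $W$. On the square $\hat W:=W\times(t_h-4L,t_h+4L)$, the uniform distance of $w$ from the affine functions is at most $CL\|D^2w\|_{L^2(\hat W)}$. Therefore

$$\|D^2w\|_{L^2(\hat W)}\ge c\,\delta/L. \tag{5.5}$$

*Case 2: $\bar\mu_h(B)=0$.* A rescaled bump function gives $0\le\varphi_W\in C_c^\infty(B)$ with

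$$\langle\varphi_W,\bar\mu-\bar\mu_h\rangle=\langle\varphi_W,\bar\mu\rangle\ge c\ell,\qquad\|\varphi_W\|_Y\le C/\ell. \tag{5.6}$$

If Case 1 occurs for at least half of the intervals $W$, we sum the squares of (5.5) over the disjoint sets $\hat W$. By (5.3),

$$e_h+h^{7/8}\ge c\sqrt M\,\delta/L\ge c\,\delta L^{-3/2}.$$

Otherwise, we test with the sum of the functions $\varphi_W$, whose supports are disjoint. Lemma 4 and (5.6) give $cM\ell\le C(e_h+h)\sqrt M/\ell$, that is, $e_h+h\ge c\,\ell^2L^{-1/2}$. □

The irrationality exponent $\omega(\theta)\in[2,\infty]$ of an irrational $\theta$ is the supremum of all $\kappa$ such that $|\theta-p/q|<q^{-\kappa}$ has infinitely many solutions. The number $\theta$ is *badly approximable* if it satisfies $(D_1)$, or equivalently if $q'/q$ is bounded for consecutive denominators.

**Theorem 3.** *Let Assumption 3 hold, let $E$ be a loaded edge, and let $\bar u_h$ be local solutions of $(\mathbb P_h)$ with $e_h\to0$. Let the meshes be uniform near $K$, with $N_h=N_h^\pm$. In (a)–(c) the axes are fixed and the slope $\theta$ of $E$ is irrational.*

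*(a) If $\theta$ is badly approximable, then $e_h\ge ch^{3/4}$.*

*(b) If $\omega(\theta)=2$, then $e_h\ge ch^{3/4+\varepsilon}$.*

*(c) Let $\tau\ge1$, and suppose that $|q\theta-p|\le Cq^{-\tau}$ has solutions for infinitely many $q$. For $\tau=1$ this is always true. Then $\limsup_{h\to0}h^{-r(\tau)}e_h>0$.*

*(d) If the axes are rotated with $h$ so that $\theta$ is an irrational number in $(1/(Q+1),1/Q)$, where $Q=\lceil h^{-2/3}\rceil$, then $e_h\ge ch^{1/2}$.*

*Proof.* In each case the right-hand side of (5.1) will dominate $h^{7/8}$.

For (a) and (b), let $q$ be the largest denominator not exceeding $h^{-1/2}$. Let $Q$ be the denominator twelve places later. Denominators at least double every two steps, so $Q\ge64q$. In case (a), all of $q,q',Q$ are comparable to $h^{-1/2}$, and both terms in (5.1) are comparable to $h^{3/4}$. In case (b), consecutive denominators satisfy $q'=q^{1+o(1)}$. Hence $q,q',Q$ are all of the form $h^{-1/2+o(1)}$, and both terms equal $h^{3/4+o(1)}$.

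(c) If $\theta$ is badly approximable, then $\tau=1$ and (a) applies. Otherwise there are infinitely many consecutive pairs with

$$q'\ge48q\qquad\text{and}\qquad q'\ge cq^\tau .$$

For $\tau=1$ this holds because $q'/q$ is unbounded. For $\tau>1$ it follows from (3.4) and the best approximation property of convergents [8].

For each such pair take $Q=q'$ and a mesh size $h\asymp(qq'^3)^{-1/2}$. Then

$$L=\ell\asymp(qq')^{-1/2}\to0,\qquad\delta\asymp\ell^3,\qquad q\le Ch^{-2/(3\tau+1)}\le Ch^{-1/2}.$$

Lemma 9 applies, and both terms in (5.1) are comparable to

$$\delta^{1/2}=(h/q)^{1/2}\ge c\,h^{\frac12+\frac1{3\tau+1}}=c\,h^{r(\tau)}.$$

(d) Here $q=1$ and $q'=Q$. Thus $\delta=h$ and $\ell=L\asymp h^{1/3}$, so both terms are comparable to $h^{1/2}$. □

Part (d) shows that Theorem 1 is sharp. Combining the upper and lower bounds gives the main result.

**Theorem 4.** *Let Assumptions 1–3 hold. Let the meshes be uniform near $K$ with fixed axes, let $N_h=N_h^-$ or $N_h=N_h^+$, and let $\bar u_h$ be the solutions from Theorem 1. Suppose that some loaded edge has irrational slope, and let $\omega$ be the largest irrationality exponent among such slopes. Then*

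$$\liminf_{h\to0}\frac{\ln\|\bar u-\bar u_h\|}{\ln h}=\frac{3\omega}{6\omega-4},$$

*where the right-hand side means $1/2$ for $\omega=\infty$. If $\omega=2$, the limit exists. If all irrational slopes of loaded edges are badly approximable, then*

$$ch^{3/4}\le\|\bar u-\bar u_h\|\le Ch^{3/4}.$$

*Proof.* Note that $r(\omega-1)=3\omega/(6\omega-4)$. If $\omega<\infty$, all irrational slopes of loaded edges satisfy $(D_\tau)$ for every $\tau>\omega-1$, and Theorem 2 bounds the error from above. If $\omega=\infty$, we use Theorem 1.

For an edge with exponent $\omega$, Theorem 3(c) applies with $\tau=1$ and with every $\tau\in[1,\omega-1)$. This proves the formula. The last two assertions follow from Theorem 2(b) together with Theorem 3(b) and (a), respectively. □

**Corollary 1.** *Let Assumptions 1–3 hold with at least one loaded edge. For almost every orientation of the grid, the order in Theorem 4 is $3/4$. For a dense $G_\delta$-set of orientations it is $1/2$. It is never larger than $3/4$ unless all loaded edges have rational slope.*

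*Proof.* Almost every real number has irrationality exponent two, and the numbers with infinite exponent form a dense $G_\delta$-set. The slope of each edge is a local diffeomorphism of the rotation angle. □

## 6 An example

We show that the hypotheses can be met on every polygon $K$, with any prescribed edge $E$ as the only loaded one. Let $d(0)=0$, for instance $d=0$ or $d(y)=y^3$.

Choose a closed segment $S$ in the relative interior of $E$. Let $(s,t)$ now be Cartesian coordinates with $E\subset\{t=0\}$ and $t$ increasing into $K$. Take smooth functions $g,m\ge0$ of $s$ such that $g$ vanishes exactly on $S$, and $m\not\equiv0$ is supported in $S$. Near $S$ define

$$\bar y(s,t):=y_c+t+g(s)+\tfrac1{12}m(s)|t|^3 .$$

By a partition of unity, extend $\bar y$ to a compactly supported function in $\Omega$ that is smooth outside $S$ and exceeds $y_c$ on $K\setminus S$. Then $\Delta^2\bar y-m\,ds\in L^\infty(\Omega)$, where $ds$ is arc length on $E$. Put

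$$\bar u:=A(\bar y),\qquad\bar\mu:=\nu m\,ds,\qquad y_d:=\bar y+\nu\big(-\Delta\bar u+d'(\bar y)\bar u\big)-\bar\mu .$$

The singular parts cancel, so $y_d\in L^\infty(\Omega)$, and (2.1) holds with $\bar p=-\nu\bar u$. Assumption 3 holds with $\mathcal A=S$. Assumption 2 holds whenever $\nu\|d''(\bar y)\bar u\|_{L^\infty(\Omega)}\le1$, and Lemma 1 then shows that $\bar u$ is a local solution.

Every number in $[2,\infty]$ is an irrationality exponent. For this single control problem, every order in $[1/2,3/4]$ is therefore realized by a suitable fixed orientation of the grid. If $K$ is an equilateral triangle with horizontal base and $E$ is a slanted side, the slope $\pm\sqrt3$ is badly approximable. The error on the standard grid is then comparable to $h^{3/4}$.

## 7 Remedies and limitations

### 7.1 Modification of the discrete constraint

The loss of order is avoided by constraining the state at the nodes in $K$, at the vertices of $K$, and at the points where mesh edges cross $\partial K$. For piecewise linear states this is equivalent to the constraint on all of $K$. The estimate $\mathcal O(h^{1-\varepsilon})$ of [11, Theorem 10] then applies, at the cost of $\mathcal O(h^{-1})$ additional linear inequalities.

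### 7.2 Cases not covered

Theorem 1 does not need Assumption 3, but we have not determined the exact order when that assumption fails. We also make no claim about the exact order for curved subdomains or in three dimensions. For curved subdomains, Lemma 5 would have to be replaced by information on the spacing of lattice points near a curve.
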